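# Sparse Nonlinear Regression: The Exact Price of a Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the nonconvex least-squares loss gains over the best convex loss in sparse regression with a known link, $y=f(x^\top\beta^*)+\epsilon$. We give the exact answer for Gaussian design and noise. With an $\ell_1$ penalty, least squares estimates the direction of an $s$-sparse $\beta^*$ with squared error $2s\log(d/s)/(nI_{\rm F})$, where $I_{\rm F}$ is the Fisher information. The best convex loss of at most quadratic growth replaces $I_{\rm F}$ by a constant $I_{\rm cvx}$, which we compute by monotone regression. The lower bound covers minimizers with consistent fitted values, allows nonconvex penalties, and survives data-driven selection of the loss and the penalty. The ratio $I_{\rm F}/I_{\rm cvx}$ exceeds one for every nonaffine link. Its supremum over links with slope in $[a,b]$ is $(a+b)^2/(4ab)$ at every noise level. For a fixed link it tends to one exponentially fast as the noise vanishes. We find the exponent and an explicit convex loss that attains it.

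## 1 Introduction

Consider $n$ independent observations from the model

$$y=f(x^\top\beta^*)+\epsilon, \tag{1.1}$$

where $\beta^*\in\mathbb R^d$ has at most $s$ nonzero entries and the known link satisfies $0<a\le f'\le b$. Yang, Wang, Liu, Eldar and Zhang (2015) estimate $\beta^*$ by $\ell_1$-regularized least squares, which is a nonconvex program. They motivate this choice by comparison with one convex method, the Lasso applied to $f^{-1}(y)$.

Many other convex methods are available. Any loss $\ell(v,y)$ that is convex in $v$ can be used, with a penalty $h$, in the program

$$\underset{\beta\in\mathbb R^d}{\text{minimize}}\ \ \frac1n\sum_{i=1}^n\ell(x_i^\top\beta,y_i)+h(\beta). \tag{1.2}$$

How much does nonconvex least squares gain over the best of them?

### 1.1 Main Results

Let $x\sim N(0,I_d)$, $\epsilon\sim N(0,\sigma^2)$, $\|\beta^*\|_2=1$ and $u=x^\top\beta^*$. We show that the smallest worst-case squared error in direction is, to first order,

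$$\frac{2s\log(d/s)}{n\,I_{\rm F}}\ \text{ for least squares},\qquad \frac{2s\log(d/s)}{n\,I_{\rm cvx}}\ \text{ over convex losses}.$$

Here $I_{\rm F}=\mathbb Ef'(u)^2/\sigma^2$, and $I_{\rm cvx}$ is given in Theorem 1. The $\ell_1$ penalty suffices for both constants. Neither can be improved by SLOPE, SCAD, MCP, $\ell_0$, or any other penalty that is nondecreasing along rays from the origin.

We call $\mathsf P=I_{\rm F}/I_{\rm cvx}$ the *price of convexity*. It is the factor by which the sample size must grow if the loss is required to be convex. We prove that

$$\sup_{a\le f'\le b}\mathsf P=\frac{(a+b)^2}{4ab},\qquad \lim_{\sigma\to\infty}\mathsf P=\frac{\mathbb Ef'(u)^2}{[\mathbb Ef'(u)]^2},\qquad \lim_{\sigma\to0}\sigma^2\log(\mathsf P-1)=-\frac{R^2}{2},$$

where $R=\inf f'^2/|f''|$. Thus nonconvexity can save a factor of order $b/a$, and no more. For a fixed link at low noise it saves almost nothing.

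### 1.2 Related Work

Stationary points of nonconvex regularized $M$-estimators are studied by Loh and Wainwright (2015), Yang et al. (2015), Mei, Bai and Montanari (2018) and Elsener and van de Geer (2018). Their estimation bounds are optimal up to constants, and so do not separate convex from nonconvex losses in (1.1).

The standard convex loss for a monotone link is the matching loss of Auer, Herbster and Warmuth (1996). Under Gaussian design one may also ignore the link (Li and Duan, 1989; Plan and Vershynin, 2016). For the linear model, the sharp constant in $2\sigma^2s\log(d/s)/n$ is established by Su and Candès (2016).

The closest work is that of Feng, Kao, Xu and Samworth (2024). They find the best convex loss for linear regression in fixed dimension when the noise is not log-concave. We take from them the idea of projecting the likelihood score onto monotone functions. Section 4 gives a fuller comparison.

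### 1.3 Main Contribution

We identify the optimal convex loss for a nonlinear link and determine its efficiency. We also prove that this efficiency limits sparse estimation uniformly over penalties. The proof of the lower bound uses only sublevel sets of the objective, so it needs no smoothness of the loss and no convexity or separability of the penalty.

**Organization.** Section 2 constructs the losses and §3 states the theorems. Section 4 discusses earlier work, and §5 evaluates two examples. The proofs are in §6, with auxiliary lemmas proved in the appendix. Section 7 concludes.

## 2 Convex Losses for Nonlinear Regression

### 2.1 Scores and Their Information

We describe a loss by its *score* $\psi$, so that $\ell(v,y)=-\int_0^v\psi(w,y)\,dw$ up to a function of $y$. Convex losses correspond to scores that are nonincreasing in $v$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2$ of the pair $(u,y)$. For example, $\langle\psi,u\rangle=\mathbb E[\psi(u,y)u]$. Define

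$$S(v,y)=\frac{[y-f(v)]f'(v)}{\sigma^2},\qquad I_{\rm F}=\|S\|^2,\qquad I(\psi)=\frac{\langle\psi,S\rangle_+^2}{\|\psi\|^2}.$$

The last quantity is the classical information of an estimating function (Godambe, 1960). We call $\psi$ *calibrated* if $\langle\psi,u\rangle=0$. This means that the population gradient vanishes at $\beta^*$.

Three scores serve as reference points.

* Least squares has score $\sigma^2S$ and information $I_{\rm F}$.
* The matching loss has score $y-f(v)$. It is convex and calibrated, with information $(\mathbb Ef')^2/\sigma^2$.
* Inverting the link gives the score $f^{-1}(y)-v$. As $\sigma\to0$ it equals $\epsilon/f'(u)+o(\sigma)$ in $L_2$, so $I_{\rm F}/I(\psi)\to\mathbb Ef'^2\cdot\mathbb Ef'^{-2}$.

For a nonaffine link, both convex examples lose a constant factor however small the noise is.

### 2.2 The Optimal Convex Loss

Let $\mathcal M\subset L_2$ be the closed convex cone of functions that are nonincreasing in their first argument, and let $\Pi$ be the projection onto it. For each $y$, $\Pi$ performs a decreasing regression on $u$, weighted by the conditional law of $u$ given $y$. Set

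$$I_{\rm cvx}=\sup\{I(\psi):\ \psi\in\mathcal M\setminus\{0\},\ \langle\psi,u\rangle\ge0\}. \tag{2.1}$$

The constraint is an inequality because a penalty can balance a loss that pushes $\beta$ away from the origin. The projection $\Pi S$ may violate it. The optimal score turns out to be $\Pi(S+\mu u)$, with the scalar $\mu$ chosen to restore calibration.

### 2.3 An Explicit Convex Modification of Least Squares

The optimal score depends on $\sigma$ and on the law of $u$. The next one depends on $f$ alone. Let $f$ be nonaffine, $g=f'\circ f^{-1}$ and $e=y-f(v)$, and define

$$\psi_R(v,y)=\operatorname{sign}(e)\,\min(|e|,R)\,\max\{g(m):\ |m-f(v)|\le(|e|-R)_+\}. \tag{2.2}$$

This is the least-squares score when $|e|\le R$. Larger residuals are truncated, as in Huber's loss, and the running maximum makes the score monotone. For fixed $v$ the score is odd in $e$. Hence $\mathbb E[\psi_R(u,y)\mid x]=0$ under every design and every symmetric noise law.

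## 3 Theoretical Results

**Assumption 1.** `Model`. The link satisfies $f(0)=0$ and $f'\in[a,b]$, and $f''$ is bounded and Lipschitz. The variables $x\sim N(0,I_d)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. The parameter lies in $\Theta_s=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2=1\}$. As $n\to\infty$, with $f$ and $\sigma>0$ fixed,

$$s\to\infty,\qquad s/d\to0,\qquad t\log n\to0,\quad\text{where } t=\sqrt{2s\log(d/s)/n}.$$

This assumption holds throughout. The conditions on $f$ are those of Assumption 3 in Yang et al. (2015). Any other fixed positive value of $\|\beta^*\|_2$ can be absorbed into $f$.

**Assumption 2.** `Admissible`$(C_0)$. The score $\psi$ is Borel, and is either nonincreasing in $v$ or equal to $\sigma^2S$. It satisfies $|\psi(v,y)|\le C_0(1+|v|+|y|)$ and $\|\psi\|\ge1/C_0$.

Jumps are allowed, so absolute-error and quantile losses are covered. We call an admissible score *regular* if it is calibrated and $-\partial_v\psi$ lies between two positive constants and is Lipschitz in $v$, uniformly in $y$. The matching score is regular.

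**Theorem 1.** We have

$$I_{\rm cvx}=\min_{\mu\ge0}\|\Pi(S+\mu u)\|^2. \tag{3.1}$$

For a minimizer $\mu^\star$, the score $\psi^\star=\Pi(S+\mu^\star u)$ is calibrated and attains (2.1). The supremum of $I(\psi)$ over regular scores also equals $I_{\rm cvx}$. Moreover, $I_{\rm cvx}=I_{\rm F}$ if and only if $f$ is affine.

### 3.1 Theory of Parameter Estimation

Let $X$ be the design matrix. For vectors in $\mathbb R^n$ write $\langle\mathbf v,\mathbf w\rangle_n=\mathbf v^\top\mathbf w/n$, with norm $\|\cdot\|_n$.

We measure error by $\|\widehat\beta_\perp\|_2$, where $\beta_\perp$ is the component of $\beta$ orthogonal to $\beta^*$. It is at most $\|\widehat\beta-\beta^*\|_2$. For a consistent estimator it is asymptotically equivalent to the $\ell_2$-error of $\widehat\beta/\|\widehat\beta\|_2$. Let

$$\mathcal N_M=\{\delta:\ \|\delta\|_2\le Mt,\ \|\delta\|_1\le M\sqrt s\,t\}.$$

**Theorem 2.** Let $\psi$ be regular or equal to $\sigma^2S$. Fix $\eta\in(0,1)$, and take $h=\lambda\|\cdot\|_1$ with $\lambda=(1+\eta)\|\psi\|t/\sqrt s$. For every sufficiently large constant $M$, the following holds with probability tending to one, uniformly over $\Theta_s$.

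The set $\beta^*+\mathcal N_M$ contains a local minimizer of (1.2). If $\psi$ is regular, it contains all minimizers. Every stationary point $\widehat\beta$ in this set satisfies

$$\|\widehat\beta_\perp\|_2\le(1+2\eta)\,t/\sqrt{I(\psi)},\qquad \|X(\widehat\beta-\beta^*)\|_n\le2Mt. \tag{3.2}$$

For least squares such a point can be selected from the data. Take the stationary point nearest to the matching-loss estimator in the norm $\max(\|\cdot\|_2,\|\cdot\|_1/\sqrt s)$. It lies in $\beta^*+\mathcal N_{3M}$.

We turn to the lower bound. A *penalty* is any Borel function $h:\mathbb R^d\to(-\infty,\infty]$ that is finite somewhere. It is *shrinking* if $h(c\beta)\le h(\beta)$ for all $c\in[0,1]$ and all $\beta$.

**Theorem 3.** Fix $C_0$, $\eta\in(0,1)$ and positive numbers $\nu_n\to0$. Let $\mathcal L_n$ be a nonrandom list of pairs $(\psi,h)$, each with $\psi$ satisfying `Admissible`$(C_0)$, such that $\log|\mathcal L_n|=o(s\log(d/s))$. Let $\widehat\beta$ be a global minimizer of (1.2) for one of the pairs, with the pair and the minimizer chosen by any measurable rule. Suppose that either

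(i) $J>0$ is a constant and $I(\psi)\le J$ for all listed scores; or

(ii) $J=I_{\rm cvx}$, all listed losses are convex, and all listed penalties are shrinking.

Then

$$\inf_{\beta^*\in\Theta_s}\mathbb P\Big(\|\widehat\beta-\beta^*\|_2+\|X(\widehat\beta-\beta^*)\|_n\le\nu_n\ \text{ and }\ \|\widehat\beta_\perp\|_2\le(1-\eta)\frac{t}{\sqrt J}\Big)\to0. \tag{3.3}$$

The first condition in (3.3) asks only for consistency of the estimator and its fitted values, at any speed. The list lets the loss and the penalty change with $n$ and be tuned on the data. Some bound on its size is necessary, since a penalty chosen freely after seeing the data can dictate the answer.

Theorems 1–3 together give the two constants in §1.1. For penalties that are not shrinking, part (i) applies to all convex losses with $J=\|\Pi S\|^2$. This is still less than $I_{\rm F}$ for every nonaffine link.

### 3.2 Theory of the Price of Convexity

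**Theorem 4.** The price $\mathsf P=I_{\rm F}/I_{\rm cvx}$ has the following properties.

(i) We have
$$1\le\mathsf P\le\frac{\mathbb Ef'^2}{(\mathbb Ef')^2}\le\frac{(a+b)^2}{4ab}.$$
For every $\sigma$, the supremum of $\mathsf P$ over the links in Assumption 1 equals $(a+b)^2/(4ab)$.

(ii) For fixed $f$, $\mathsf P\to\mathbb Ef'^2/(\mathbb Ef')^2$ as $\sigma\to\infty$.

(iii) For nonaffine $f$, the score $\psi_R$ is nonincreasing and calibrated. With $G\sim N(0,1)$,
$$1-\frac{I(\psi_R)}{I_{\rm F}}\le\frac{b^2}{\mathbb Ef'^2}\,\mathbb E\big(|G|-R/\sigma\big)_+^2. \tag{3.4}$$
As $\sigma\to0$, $\sigma^2\log(\mathsf P-1)\to-R^2/2$.

(iv) If $|f(v)-f(w)|\le B\sigma(1+|v-w|)$ for all $v,w$, then $I_{\rm cvx}\le C_B$, a constant that depends only on $B$.

By (i) and (ii), the matching loss is optimal among convex losses in the worst case and at high noise. By (iii), it is not optimal at low noise. Part (iv) says that convex losses cannot profit from short steep stretches of the link, although these can make $I_{\rm F}$ arbitrarily large.

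## 4 Connection to Prior Work

Feng et al. (2024) consider losses that are functions of the residual in a linear model. Their obstruction to efficiency is the shape of the noise density, and it disappears for Gaussian noise. Ours comes from the link. Theorem 1 applies their projection conditionally on $y$. The multiplier $\mu^\star$ has no counterpart in their problem, where projection preserves the zero mean of the score. Their efficiency theory is for fixed dimension and does not address sparsity penalties.

Bean, Bickel, El Karoui and Yu (2013), Advani and Ganguli (2016) and Taheri, Pedarsani and Thrampoulidis (2020) optimize convex losses when $d/n$ is constant. Their bounds are expressed through Fisher information or Bayes risk, and are attained under log-concavity or related conditions. The likelihood in (1.1) is not log-concave for any nonaffine link. Celentano and Montanari (2022) study the complementary question of what is lost by a convex *penalty* under squared loss.

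The proof of Theorem 3 combines a change of measure with concentration. This pattern comes from the blowing-up method of Ahlswede, Gács and Körner (1976), and is related to the planting argument of Achlioptas and Coja-Oghlan (2008). The step specific to our problem is to replant the signal along the score of the given loss. This lowers the objective while making the signal nearly undetectable.

## 5 Numerical Examples

The following values are computed from the theorems and involve no simulation.

Yang et al. (2015) experiment with $f(v)=2v+\cos v$ and $\sigma=1$; subtracting $f(0)$ changes nothing. Under Assumption 1, the matching loss pays the factor $1+(1-e^{-2})/8\approx1.108$. Here $b=3$ and

$$R=\frac{(3-\sqrt3)^2}{(2\sqrt3-3)^{1/2}}>2.35.$$

Since $\mathbb E(|G|-2.35)_+^2<0.004$ and $\mathbb Ef'^2>4.43$, inequality (3.4) gives $\mathsf P<1.009$. For this link, nonconvexity saves less than one percent of the sample.

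Now take $f(v)=v+\tanh(Nv)$ with $\sigma$ fixed. Then $I_{\rm F}\asymp N$, while $I_{\rm cvx}\asymp1$ by Theorem 4(i) and (iv). A single steep stretch therefore gives $\mathsf P\asymp N$.

## 6 Proof of the Main Results

Write $\mathbf u=X\beta^*$ and $\psi[\mathbf v]=(\psi(v_i,y_i))_{i\le n}$. Let $F(\mathbf v)=n^{-1}\sum_i\ell(v_i,y_i)$ and $L(\beta)=F(X\beta)$. The density $p(u,y)$ of $(u,y)$ is positive, and $\partial_u\log p=S-u$. We will use the bound

$$\mathbb E(|G|-z)_+^2=2\int_0^\infty w^2\varphi(w+z)\,dw\le e^{-z^2/2},\qquad z\ge0, \tag{6.1}$$

where $\varphi$ is the standard normal density.

### 6.1 Proof of Theorem 1

Projection onto a closed convex cone satisfies $\langle\psi,z\rangle\le\langle\psi,\Pi z\rangle$ for $\psi\in\mathcal M$, and $\langle\Pi z,z\rangle=\|\Pi z\|^2$. The map $z\mapsto\|\Pi z\|^2$ is convex, with gradient $2\Pi z$.

Let $N(\mu)=\|\Pi(S+\mu u)\|^2$. For $\psi\in\mathcal M$,

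$$\langle\psi,S\rangle\le\|\psi\|\sqrt{N(\mu)}-\mu\langle\psi,u\rangle. \tag{6.2}$$

Hence $I_{\rm cvx}\le N(\mu)$ for all $\mu\ge0$.

Since $-u\in\mathcal M$ and $\langle u,S\rangle=0$, we have $N'(0)=2\langle u,\Pi S\rangle\le0$. Since $y\in\mathcal M$ and $\langle y,u\rangle=\mathbb Ef'>0$, inequality (6.2) shows that $N(\mu)\to\infty$. So a minimizer $\mu^\star\ge0$ exists, and $N'(\mu^\star)=0$. This says that $\psi^\star$ is calibrated. It follows that

$$\langle\psi^\star,S\rangle=\|\psi^\star\|^2=N(\mu^\star).$$

This number is positive because the matching score has positive information. We obtain (3.1), and also

$$I_{\rm F}-I_{\rm cvx}=\|S-\psi^\star\|^2. \tag{6.3}$$

If $f$ is not affine, then $\sigma^2\partial_vS=(y-f)f''-f'^2$ is positive on an open set. Thus $S\notin\mathcal M$ and (6.3) is positive. If $f$ is affine, $S$ itself is feasible in (2.1).

To approximate $\psi^\star$, clip it at a large level, mollify it in $v$, and subtract a small positive multiple of $v$. By dominated convergence the total change in $L_2$ can be made arbitrarily small. Adding a correspondingly small multiple of $y$ restores calibration. The resulting score is regular, and $I$ is continuous at $\psi^\star$. $\square$

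### 6.2 Proof of Theorem 2

Let $K=-\partial_v\psi(u,y)$, $A=\mathbb EK$ and $A'=\mathbb E[Ku^2]$. Both constants are positive; for least squares this follows from $K=f'^2-\epsilon f''$. Integration by parts and calibration give $A=\langle\psi,S-u\rangle=\langle\psi,S\rangle$. The population Hessian is

$$H=\mathbb E[Kxx^\top]=A(I_d-\beta^*\beta^{*\top})+A'\beta^*\beta^{*\top}.$$

Let $T$ be the support of $\beta^*$, and put $\lambda_0=\|\psi\|t/\sqrt s$. The next two lemmas are proved in §A.1. Their error terms are uniform over $\beta^*\in\Theta_s$ and $\delta,\delta'\in\mathcal N_M$, for each fixed $M$.

**Lemma 5.** We have $\|X\delta\|_n^2=\|\delta\|_2^2+o_{\mathbb P}(t^2)$ and
$$\langle\nabla L(\beta^*+\delta)-\nabla L(\beta^*),\delta'\rangle=\delta^\top H\delta'+o_{\mathbb P}(t^2).$$

**Lemma 6.** We have $-\langle\nabla L(\beta^*),\delta\rangle\le\lambda_0\|\delta_{T^c}\|_1+o_{\mathbb P}(t^2)$.

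*Proof of Theorem 2.* Let $A_0=\min(A,A')$. Integrate Lemma 5 along the segment from $0$ to $\delta\in\mathcal N_M$, and apply Lemma 6. The objective at $\beta^*+\delta$ exceeds its value at $\beta^*$ by at least

$$\frac{A_0}2\|\delta\|_2^2+\eta\lambda_0\|\delta_{T^c}\|_1-\lambda\sqrt s\|\delta\|_2-o_{\mathbb P}(t^2)\ \ge\ \frac{A_0}4\|\delta\|_2^2+\eta\lambda_0\|\delta\|_1-Ct^2-o_{\mathbb P}(t^2),$$

where $C$ does not depend on $M$. For large $M$ this is positive on the boundary of $\mathcal N_M$. So there is a local minimizer in the interior. If the objective is convex, there is no minimizer outside.

Let $\widehat\beta=\beta^*+\delta$ with $\delta\in\mathcal N_M$ satisfy $\nabla L(\widehat\beta)+\lambda\xi=0$ for some $\xi\in\partial\|\widehat\beta\|_1$. The vector $\delta_\perp=\widehat\beta_\perp$ belongs to $\mathcal N_{2M}$ and agrees with $\widehat\beta$ on $T^c$. Therefore

$$\xi^\top\delta_\perp\ge\|\delta_{T^c}\|_1-\sqrt s\|\delta_\perp\|_2.$$

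Multiplying the stationarity equation by $\delta_\perp$ and using both lemmas gives

$$A\|\delta_\perp\|_2^2\le\lambda\sqrt s\|\delta_\perp\|_2+o_{\mathbb P}(t^2).$$

Since $\lambda\sqrt s/A=(1+\eta)t/\sqrt{I(\psi)}$, the first bound in (3.2) follows. The second follows from Lemma 5. $\square$

### 6.3 Proof of Theorem 3

We bound the probability in (3.3) on average over a random $\beta^*$. Put

$$k=s-1,\qquad D=\lfloor(d-1)/k\rfloor,\qquad J_1=\frac{J}{(1-\eta/2)^2},\qquad\rho^2=\frac{2k\log D}{nJ_1}.$$

Then $D\to\infty$ and $\rho\sim(1-\eta/2)t/\sqrt J$.

Form $k$ disjoint blocks of size $D$ among the last $d-1$ coordinates. Let $\gamma\in\mathbb R^{d-1}$ have one entry $\rho/\sqrt k$ in each block, at independent uniform positions, and zeros elsewhere. Set $\beta^*=(\sqrt{1-\rho^2},\gamma)$. Write $X=(\mathbf x_1,Z)$, where $\mathbf x_1$ is the first column, and $\beta=(\beta_1,\beta_{-1})$. The following lemmas are proved in §A.2.

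**Lemma 7.** Let $\nu_n'\to0$. Uniformly over the scores in $\mathcal L_n$,
$$\sup_{\|\mathbf v-\mathbf u\|_n\le\nu_n'}\|\psi[\mathbf v]-\psi[\mathbf u]\|_n=o_{\mathbb P}(1).$$
The quantities $\|\psi[\mathbf u]\|_n^2$, $\langle\psi[\mathbf u],S[\mathbf u]\rangle_n$ and $\langle\psi[\mathbf u],\mathbf u\rangle_n$ differ from their expectations by $o_{\mathbb P}(1)$, again uniformly.

**Lemma 8.** We can write $Z=Z^\circ+\mathbf q\gamma^\top$, where $\|\mathbf q-S[\mathbf u]\|_n=o_{\mathbb P}(1)$, the matrix $Z^\circ$ is standard Gaussian, and $Z^\circ$, $\gamma$, $(\mathbf x_1,\mathbf y)$ are mutually independent.

**Lemma 9.** Fix $\chi\in\mathbb R^n$ with $\|\chi\|_n^2=J_1$. Let $P_0$ and $P_1$ be the laws of $Z^\circ$ and $Z^\circ+\chi\gamma^\top$.

(a) For every Borel set $\mathcal E$ and every $\theta\in(0,1]$, we have $P_1(\mathcal E)^{2}\le(2D^{\theta^2})^kP_0(\mathcal E)^\theta$.

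(b) For each $c>0$ there is $c'>0$ such that, for large $n$ and all fixed $z$ with $\|z\|_2\le2\rho$, we have $\mathbb P(|\gamma^\top z|>c\rho^2)\le D^{-c'k}$.

*Proof of Theorem 3(i).* The constants below are the same for all pairs in the list.

**Step 1: an accurate estimator is correlated with $\gamma$.** On the event in (3.3), $\widehat\beta=c\beta^*+\widehat\beta_\perp$ with $|c-1|\le\nu_n$. For large $n$ we also have $\|\widehat\beta_\perp\|_2\le(1-\eta/2)\rho$. Hence

$$\|\widehat\beta_{-1}\|_2\le2\rho,\qquad m:=\gamma^\top\widehat\beta_{-1}\in[\eta\rho^2/4,\ 2\rho^2]. \tag{6.4}$$

**Step 2: replanting lowers the loss.** For each listed score put

$$\chi=\sqrt{J_1}\,\frac{\psi[\mathbf x_1]}{\|\psi[\mathbf x_1]\|_n},\qquad W=Z^\circ+\chi\gamma^\top.$$

If $\psi[\mathbf x_1]=0$, let $\chi$ be a fixed vector of the same norm. Note that $\chi$ depends only on $(\mathbf x_1,\mathbf y)$. By assumption,

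$$\sqrt{J_1}\|\psi\|-\langle\psi,S\rangle\ge(\sqrt{J_1}-\sqrt J)/C_0=:2c_0.$$

Also $\|\mathbf x_1-\mathbf u\|_n=O_{\mathbb P}(\rho)$. Lemmas 7 and 8 therefore give a constant $C_1$ and an event $\Omega_n$, with probability tending to one, on which

$$\|\mathbf q\|_n\le C_1,\qquad\|\psi[\mathbf v]\|_n\le C_1,\qquad\langle\psi[\mathbf v],\chi-\mathbf q\rangle_n\ge c_0 \tag{6.5}$$

for all listed scores and all $\mathbf v$ with $\|\mathbf v-\mathbf u\|_n\le\nu_n+\rho$.

Fix a pair $(\psi,h)$. Let $E$ be the event that this pair is selected, that $\Omega_n$ holds, and that the event in (3.3) holds. Put $r=\eta c_0\rho^2/(8C_1)$. We have

$$\widehat\beta_1\mathbf x_1+W\widehat\beta_{-1}=X\widehat\beta+m(\chi-\mathbf q).$$

On $E$, for $\|\mathbf e\|_n\le r$ and large $n$, the segment from $X\widehat\beta$ to $X\widehat\beta+m(\chi-\mathbf q)+\mathbf e$ stays in the region where (6.5) holds. Integrating along it gives

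$$F(\widehat\beta_1\mathbf x_1+W\widehat\beta_{-1}+\mathbf e)-F(X\widehat\beta)\le-mc_0+rC_1<0. \tag{6.6}$$

**Step 3: transfer to a matrix without signal.** Condition on $(\mathbf x_1,\mathbf y)$ from now on. Let $\pi$ be the conditional probability of $E$, and suppose $\pi>0$. Let $\Phi=F(X\widehat\beta)+h(\widehat\beta)$, and let $\Phi_0$ be a median of $\Phi$ given $E$.

For $\varrho>0$, let $\mathcal E_\varrho$ be the set of matrices $V$ for which there is a *witness* $\beta$ satisfying

$$\|\beta_{-1}\|_2\le2\rho,\qquad\max_{\|\mathbf e\|_n\le\varrho}F(\beta_1\mathbf x_1+V\beta_{-1}+\mathbf e)+h(\beta)<\Phi_0.$$

This is a union of open sets indexed by $\beta$. Countably many of them cover it, so a witness can be chosen measurably.

By (6.4) and (6.6), $W\in\mathcal E_r$ on $E\cap\{\Phi\le\Phi_0\}$. Thus $P_1(\mathcal E_r)\ge\pi/2$, and Lemma 9(a) gives

$$P_0(\mathcal E_r)\ge(\pi/2)^{2/\theta}\,2^{-k/\theta}D^{-\theta k}. \tag{6.7}$$

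A matrix within Frobenius distance $r\sqrt n/(4\rho)$ of a point of $\mathcal E_r$ belongs to $\mathcal E_{r/2}$, with the same witness. Two sets at distance $z$ have standard Gaussian measures whose product is at most $e^{-z^2/4}$ (Maurey, 1991). Hence, for a constant $c_1>0$,

$$P_0(\mathcal E_r)\,P_0(\mathcal E_{r/2}^c)\le\exp\{-nr^2/(64\rho^2)\}=D^{-c_1k}. \tag{6.8}$$

**Step 4: use global minimality.** Suppose $Z^\circ\in\mathcal E_{r/2}$, with witness $\beta^\circ$. Its fitted values under the actual design are

$$X\beta^\circ=\beta_1^\circ\mathbf x_1+Z^\circ\beta^\circ_{-1}+\mathbf q\,\gamma^\top\beta^\circ_{-1}.$$

On $E\cap\{\Phi\ge\Phi_0\}$ no vector has objective below $\Phi_0$. On this event we must therefore have $C_1|\gamma^\top\beta^\circ_{-1}|>r/2$. The witness is a function of $Z^\circ$, so it is independent of $\gamma$. Lemma 9(b) yields, for a constant $c_2>0$,

$$\pi/2\le P_0(\mathcal E_{r/2}^c)+D^{-c_2k}.$$

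So either $\pi\le4D^{-c_2k}$ or $P_0(\mathcal E_{r/2}^c)\ge\pi/4$. In the second case (6.7) and (6.8) give

$$(\pi/4)^{1+2/\theta}\le2^{k/\theta}D^{(\theta-c_1)k}.$$

Take $\theta=\min(c_1/2,1)$. In both cases $\pi\le D^{-c_3k}$ for large $n$, where $c_3>0$ does not depend on the pair or on $(\mathbf x_1,\mathbf y)$.

The averaged probability in (3.3) is thus at most $\mathbb P(\Omega_n^c)+|\mathcal L_n|D^{-c_3k}$. This tends to zero because $k\log D\sim s\log(d/s)$. $\square$

*Proof of Theorem 3(ii).* Fix $\kappa>0$, and first consider the listed scores with $\langle\psi,u\rangle<-\kappa$. By Lemma 7, with probability tending to one,

$$\langle\psi[cX\beta],X\beta\rangle_n\le-\kappa/2$$

for all these scores, all $c\in[1-\nu_n,1]$, and all $\beta$ with $\|X\beta-\mathbf u\|_n\le\nu_n$. Replacing $\beta$ by $(1-\nu_n)\beta$ then strictly lowers the loss and does not raise the penalty. So these pairs have no minimizer satisfying the first condition in (3.3).

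The other scores satisfy $\sqrt{I(\psi)}\le\sqrt{I_{\rm cvx}}+C_0\mu^\star\kappa$, by (6.2). Apply the proof of part (i) to their pairs, with this value of $\sqrt J$ and with $\eta/2$ in place of $\eta$. For small enough $\kappa$ this gives (3.3). $\square$

### 6.4 Proof of Theorem 4

We use an elementary fact twice. If $\psi(\cdot,y)$ is monotone, then

$$\sup_{v\in[v_0,v_1]}\psi(v,y)^2\le\int_{v_0-1}^{v_1+1}\psi(v,y)^2\,dv. \tag{6.9}$$

Indeed, from any point, $|\psi|$ is nondecreasing in at least one direction.

*Proof of (i).* The Cauchy–Schwarz inequality gives $\mathsf P\ge1$, and the matching score gives the second inequality. The third is Kantorovich's inequality. It follows from $\mathbb E(f'-a)(b-f')\ge0$, which gives

$$\mathbb Ef'^2\le(a+b)\mathbb Ef'-ab\le\frac{(a+b)^2}{4ab}(\mathbb Ef')^2.$$

For sharpness, let $\omega$ be smooth and $1$-periodic with $\omega(0)=0$, and let $m$ be a constant with $m+\omega'\in[a,b]$. Take $f_N(v)=mv+\omega(Nv)/N$. For $\psi\in\mathcal M$ with $\|\psi\|=1$,

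$$\sigma^2\langle\psi,S\rangle\le m\sigma+\mathbb E[\psi\,\epsilon\,\omega'(Nu)]. \tag{6.10}$$

We claim that the last term tends to zero uniformly in $\psi$. By Cauchy–Schwarz, the contribution from $(u,y)\notin[-Q,Q]^2$ is small for large $Q$, uniformly in $N$.

On the square, $(y-f_N(u))p(u,y)$ is bounded and Lipschitz in $u$, uniformly in $N$. The total variation of $\psi(\cdot,y)$ on $[-Q,Q]$ is at most twice its supremum norm there. Integration by parts in $u$ bounds the contribution of the square by

$$\frac CN\int_{-Q}^Q\sup_{|v|\le Q}|\psi(v,y)|\,dy.$$

This is $O(1/N)$ by (6.9), since $p$ is bounded below on compact sets uniformly in $N$. The claim follows.

Thus $\limsup_N\sigma^2I_{\rm cvx}\le m^2$, while $\sigma^2I_{\rm F}\to\int_0^1(m+\omega')^2$. Let $m+\omega'$ approximate a function equal to $a$ on a fraction $b/(a+b)$ of the period and to $b$ elsewhere. Its mean is $2ab/(a+b)$ and its mean square is $ab$. The ratio of the mean square to the squared mean is $(a+b)^2/(4ab)$. $\square$

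*Proof of (ii).* Let $z$ be $y/\sigma$ clipped to $[-Q,Q]$. Put $U=zf'(u)$ and $\mu=Q\sup|f''|$. Then $U+\mu u$ is nondecreasing in $u$ for each $y$, so its conditional covariance with any $\psi\in\mathcal M$ is nonpositive. If $\psi$ is feasible in (2.1) and $\|\psi\|=1$, it follows that

$$\langle\psi,U\rangle\le\langle\psi,U+\mu u\rangle\le\big\|z\,\mathbb E[f'(u)\mid y]\big\|+\mu\big\|\mathbb E[u\mid y]\big\|.$$

The mutual information between $u$ and $y$ is at most $\operatorname{Var}f(u)/(2\sigma^2)$, which tends to zero. Both $u$ and $f'(u)$ are sub-Gaussian. By the transportation inequality for sub-Gaussian variables, the variances of their conditional means are bounded by a constant times this information. Hence $\mathbb E[u\mid y]\to0$ and $\mathbb E[f'(u)\mid y]\to\mathbb Ef'$ in $L_2$. The right side above therefore has limit superior at most $\mathbb Ef'$.

Since $\sigma S=(\epsilon/\sigma)f'(u)$, we also have $\limsup\|\sigma S-U\|\le b\,\|(|G|-Q)_+\|$. Letting $Q\to\infty$ gives $\limsup\sigma^2I_{\rm cvx}\le(\mathbb Ef')^2$. Part (i) gives the reverse bound. $\square$

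*Proof of (iii).* We have $0<R<\infty$, and $\log g$ is $1/R$-Lipschitz because $(\log g)'=(f''/f'^2)\circ f^{-1}$.

Fix $y$ and let $f(v)=y-e$ with $e>0$. For $e\le R$, the score is $e\,g(y-e)$. Its logarithmic derivative in $e$ is at least $1/e-1/R\ge0$. For $e\ge R$, the score is $R$ times the maximum of $g$ over $[y-2e+R,\ y-R]$, an interval that grows with $e$. The case $f(v)>y$ is symmetric. So $\psi_R$ is nonincreasing in $v$. It is calibrated by §2.3.

For $|e|>R$, the difference $|\psi_R|-|\sigma^2S|$ equals

$$R\,[\max g-g(f(v))]-(|e|-R)\,g(f(v)),$$

with the maximum as in (2.2). Since $|g'|\le b/R$, both terms lie in $[0,b(|e|-R)]$. The two scores have the same sign, so $|\psi_R-\sigma^2S|\le b(|e|-R)_+$ and $\langle\psi_R,S\rangle>0$. Now (3.4) follows from

$$1-\frac{I(\psi_R)}{I_{\rm F}}=\min_c\frac{\|c\psi_R-\sigma^2S\|^2}{\|\sigma^2S\|^2}.$$

With (6.1), this gives $\limsup\sigma^2\log(\mathsf P-1)\le-R^2/2$.

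For the converse, fix $R'>R$. There is a point $(v_0,y_0)$ with

$$|y_0-f(v_0)|<R',\qquad(y_0-f(v_0))f''(v_0)>f'(v_0)^2.$$

On a small rectangle around it, $|y-f(v)|<R'$ and $\partial_v(\sigma^2S)$ is bounded below by a positive constant. The function $\sigma^2S$ does not depend on $\sigma$. Its Lebesgue $L_2$-distance, on the rectangle, from the functions nonincreasing in $v$ is therefore a positive constant. On the rectangle $p\ge c\sigma^{-1}e^{-R'^2/(2\sigma^2)}$. By (6.3),

$$\mathsf P-1\ge\frac{I_{\rm F}-I_{\rm cvx}}{I_{\rm F}}\ge c'\sigma^{-3}e^{-R'^2/(2\sigma^2)}.$$

Let $\sigma\to0$ and then $R'\downarrow R$. $\square$

*Proof of (iv).* Rescale $y$ so that $\sigma=1$. For $j\in\mathbb Z$, let $\overline\varphi_j$ and $\underline\varphi_j$ be the maximum and minimum of $\varphi$ on $[j-1,j+2]$. On this interval $|f-f(j)|\le3B$. Put

$$\overline w(z)=\max_{|z'-z|\le3B}|z'|\varphi(z'),\qquad\underline w(z)=\min_{|z'-z|\le3B}\varphi(z').$$

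For $\psi\in\mathcal M$, let $M_j(y)=\sup_{v\in[j,j+1]}|\psi(v,y)|$. Since $\int_j^{j+1}f'\le2B$,

$$\langle\psi,S\rangle\le2B\sum_j\overline\varphi_j\int M_j(y)\,\overline w(y-f(j))\,dy.$$

By (6.9),

$$\sum_j\underline\varphi_j\int M_j(y)^2\,\underline w(y-f(j))\,dy\le3\|\psi\|^2.$$

The Cauchy–Schwarz inequality gives

$$I(\psi)\le12B^2\sum_j\frac{\overline\varphi_j^2}{\underline\varphi_j}\int\frac{\overline w^2}{\underline w}.$$

The sum and the integral are finite, and neither depends on $f$ except through $B$. $\square$

## 7 Conclusion

Under Gaussian design and noise, a convex loss in sparse nonlinear regression costs exactly the factor $I_{\rm F}/I_{\rm cvx}$ in sample size, and no shrinking penalty recovers it. The factor can be of order $b/a$ when the link has steep stretches. It is exponentially close to one when the noise is small compared with $\inf f'^2/|f''|$.

The lower bound concerns global minimizers of (1.2) with consistent fitted values. It does not cover interpolating estimators, or multistage methods that reweight observations using a pilot fit. In particular it is not a claim of computational hardness. We have not determined the sharp constants for correlated designs.

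## A Proof of Auxiliary Results

### A.1 Auxiliary Results for the Upper Bound

*Proof of Lemma 5.* For regular scores and for least squares, Taylor's theorem gives

$$|K|\le C(1+|\epsilon|),\qquad|\psi(u,y)-\psi(u+\Delta,y)-K\Delta|\le C(1+|\epsilon|)\min(\Delta^2,|\Delta|). \tag{A.1}$$

For least squares, apply it to the identity

$$\psi(u,y)-\psi(u+\Delta,y)=[f(u+\Delta)-f(u)]f'(u+\Delta)-\epsilon[f'(u+\Delta)-f'(u)].$$

With probability tending to one, $\max_iC(1+|\epsilon_i|)\le Q_n:=C'\sqrt{\log n}$. Let $\mathcal U$ be the set of $s$-sparse unit vectors. Then $\mathcal N_M\subset2Mt\operatorname{conv}\mathcal U$ (Plan and Vershynin, 2013, Lemma 3.1).

For $v,v'\in\mathcal U$, the variable $K\mathbb 1\{|K|\le Q_n\}(x^\top v)(x^\top v')$ has sub-exponential norm $O(Q_n)$. Its mean is $v^\top Hv'+o(1)$, uniformly. Take $1/4$-nets for all pairs of supports; there are $e^{O(nt^2)}$ pairs of net points. Bernstein's inequality gives

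$$\sup_{v,v'\in\mathcal U}\Big|\frac1n\sum_iK_i(x_i^\top v)(x_i^\top v')-v^\top Hv'\Big|=O_{\mathbb P}(Q_nt)+o(1)=o_{\mathbb P}(1).$$

By bilinearity the error on $\mathcal N_M\times\mathcal N_M$ is $o_{\mathbb P}(t^2)$. The same argument with $K=1$ proves the first claim of the lemma.

It remains to bound the remainder in (A.1). Let $m_0=\lceil nt^2\rceil$. An $m\times s$ standard Gaussian matrix has norm above $\sqrt m+\sqrt s+z$ with probability at most $e^{-z^2/2}$. For $m\ge m_0$, the matrix $X$ has at most $e^{2m\log(en/m)}$ submatrices of this size. So with probability tending to one, all of them have squared norm at most $Cm\log(en/m)$, for all $m\ge m_0$.

Let $\Delta=X\delta$ with $\delta\in\mathcal N_M$. By convexity, the sum of the $m$ largest values $\Delta_i^2$ is at most $Ct^2m\log(en/m)$. In particular the $m$th largest is at most $Ct^2\log(en/m)$. Treating the $m_0$ largest entries separately, we get

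$$\frac1n\sum_i\min(\Delta_i^4,\Delta_i^2)\le\frac{Ct^2m_0}{n}\log\frac{en}{m_0}+\frac{Ct^4}n\sum_{m>m_0}\log^2\frac{en}m\le Ct^4\log n.$$

By Cauchy–Schwarz the remainder contributes at most $CQ_nt^2\sqrt{\log n}\,\|X\delta'\|_n$. This is $O_{\mathbb P}(t^3\log n)=o_{\mathbb P}(t^2)$. $\square$

*Proof of Lemma 6.* The part of $x_i$ orthogonal to $\beta^*$ is independent of $(u_i,y_i)$. Using calibration, we can therefore write

$$-\nabla L(\beta^*)=\|\psi[\mathbf u]\|_n\,\zeta/\sqrt n+O_{\mathbb P}(n^{-1/2})\,\beta^*,\qquad\zeta\sim N(0,I_d).$$

With $z=\sqrt{2\log(d/s)}$,

$$\zeta^\top\delta\le z\|\delta_{T^c}\|_1+\big(\|\zeta_T\|_2+\|(|\zeta|-z)_+\|_2\big)\|\delta\|_2.$$

By (6.1), the factor in parentheses is $O_{\mathbb P}(\sqrt s)=o_{\mathbb P}(t\sqrt n)$. Finally, $\|\psi[\mathbf u]\|_n\to\|\psi\|$ in probability, and $z\|\delta\|_1/\sqrt n\le Mt^2$. $\square$

### A.2 Auxiliary Results for the Lower Bound

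*Proof of Lemma 7.* The variables $\psi^2$, $\psi S$ and $\psi u$ have uniformly bounded sub-exponential norms, and $|\mathcal L_n|=e^{o(n)}$. Bernstein's inequality and a union bound prove the last assertion.

For the first, fix $\kappa\in(0,1]$. For a monotone score put $O=\psi(u-\kappa,y)-\psi(u+\kappa,y)\ge0$. Then

$$\mathbb EO=\iint\psi(u,y)\,[p(u+\kappa,y)-p(u-\kappa,y)]\,du\,dy\le C\kappa,$$

because $(1+|u|+|y|)\,|\partial_up|$ is integrable. Hence $\mathbb EO^2\le(\mathbb EO\cdot\mathbb EO^3)^{1/2}\le C\sqrt\kappa$. For least squares put $O=C\kappa(1+|u|+|y|)$, which satisfies the same bound.

In both cases $|\psi(v,y)-\psi(u,y)|\le O$ whenever $|v-u|\le\kappa$. By Bernstein's inequality again, the indices with $|v_i-u_i|\le\kappa$ contribute at most $C\sqrt\kappa+o_{\mathbb P}(1)$ to $\|\psi[\mathbf v]-\psi[\mathbf u]\|_n^2$, uniformly over the list.

The other indices form a fraction at most $\nu_n'^2/\kappa^2$ of the sample. For them,

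$$|\psi(v_i,y_i)-\psi(u_i,y_i)|\le2C_0(1+|u_i|+|y_i|)+C_0|v_i-u_i|.$$

By Cauchy–Schwarz they contribute $O_{\mathbb P}(\nu_n'/\kappa)$. Let $n\to\infty$ and then $\kappa\to0$. $\square$

*Proof of Lemma 8.* Consider one observation, and let $w=x_{-1}^\top\gamma/\rho$. Then $u=\sqrt{1-\rho^2}\,x_1+\rho w$, and $(x_1,w,y)$ is independent of $\gamma$. Given $(x_1,y)$, the density of $w$ is proportional to

$$\varphi(w)\exp\{-[y-f(u)]^2/(2\sigma^2)\}.$$

Its ratio to the density of $N(\rho S(x_1,y),1)$ has logarithmic derivative $\rho[S(u,y)-S(x_1,y)]$.

For a Gaussian law of unit variance, the squared Wasserstein distance from another law is at most twice the relative entropy (Talagrand, 1996). This in turn is at most the relative Fisher information (Gross, 1975). Let $w^\circ$ be the conditional quantile transform of $w$ to $N(0,1)$, which realizes the Wasserstein distance. It is independent of $(x_1,y,\gamma)$, and

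$$\mathbb E[w-w^\circ-\rho S(x_1,y)]^2\le\rho^2\,\mathbb E[S(u,y)-S(x_1,y)]^2.$$

We have $x_1=\sqrt{1-\rho^2}\,u+\rho G$, with $G$ standard normal and independent of $(u,y)$. So the last expectation tends to zero by dominated convergence. Thus $q=(w-w^\circ)/\rho$ satisfies $\mathbb E[q-S(u,y)]^2\to0$.

Apply this construction to every row, and set

$$Z^\circ=Z(I-\gamma\gamma^\top/\rho^2)+\mathbf w^\circ\gamma^\top/\rho=Z-\mathbf q\gamma^\top.$$

Given $(\mathbf x_1,\mathbf y,\gamma)$, the two terms in the middle expression are independent standard Gaussian matrices on complementary subspaces. Hence $Z^\circ$ is standard Gaussian and independent of $(\mathbf x_1,\mathbf y,\gamma)$. $\square$

*Proof of Lemma 9.* (a) Put $\tau=\|\chi\|_2\,\rho/\sqrt k=\sqrt{2\log D}$. For a matrix $V$, let $\xi=V^\top\chi/\|\chi\|_2$. The likelihood ratio is

$$\Lambda=\frac{dP_1}{dP_0}=\prod_{\text{blocks }\mathcal B}\frac1D\sum_{j\in\mathcal B}e^{\tau\xi_j-\tau^2/2}.$$

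Under $P_1$ the factors are independent. In each factor, the term at the planted position has the law of $e^{\tau G}$, and the other terms have total mean at most one. Subadditivity and concavity of $z\mapsto z^\theta$ give

$$\mathbb E_0\Lambda^{1+\theta}=\mathbb E_1\Lambda^\theta\le(1+e^{\theta^2\tau^2/2})^k\le(2D^{\theta^2})^k.$$

By Hölder's inequality, $P_1(\mathcal E)^2\le P_1(\mathcal E)^{1+\theta}\le\mathbb E_0\Lambda^{1+\theta}\cdot P_0(\mathcal E)^\theta$.

(b) Let $\alpha=c^2/16$. Call $j$ large if $|z_j|>c\rho/(2\sqrt k)$. There are at most $k/\alpha$ large indices, and the others contribute at most $c\rho^2/2$ to $|\gamma^\top z|$.

Suppose the support of $\gamma$ contains $N$ large indices. They contribute at most $2\rho^2\sqrt{N/k}$, so $|\gamma^\top z|>c\rho^2$ forces $N>\alpha k$. The variable $N$ is a sum of independent indicators with mean at most $k/(\alpha D)$. Chernoff's bound gives

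$$\mathbb P(N>\alpha k)\le\Big(\frac{e}{\alpha^2D}\Big)^{\alpha k}\le D^{-\alpha k/2}$$

for large $n$. $\square$

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *FOCS*.

Advani, M. and Ganguli, S. (2016). An equivalence between high dimensional Bayes optimal inference and M-estimation. *NIPS*.

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34.

Auer, P., Herbster, M. and Warmuth, M. (1996). Exponentially many local minima for single neurons. *NIPS* 8.

Bean, D., Bickel, P., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *PNAS* 110.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

Elsener, A. and van de Geer, S. (2018). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.

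Feng, O., Kao, Y.-C., Xu, M. and Samworth, R. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Godambe, V. (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.* 31.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.

Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR* 16.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. *Comm. Pure Appl. Math.* 66.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62.

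Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.

Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. *AISTATS*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Yang, Z., Wang, Z., Liu, H., Eldar, Y. and Zhang, T. (2015). Sparse nonlinear regression: parameter estimation and asymptotic inference. arXiv:1511.04514.
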